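# A short proof of the oracle property of exponential squared loss estimators for the spatial autoregressive model with negligible endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Liang, Zhu and Lin (2021) state an oracle property for penalized exponential squared loss estimators in the spatial autoregressive model, while setting aside the endogeneity of the spatial lag. We give a short, self-contained proof in which one first-order inequality yields existence, the rate and the limit law together. The theorem cannot be proved as printed, since it fails for the weight matrix of their own simulations. We prove it for symmetric errors of finite variance and an interior spatial parameter $\rho_0$, under precise forms of their regularity assumptions and a trace condition expressing negligible endogeneity. In this setting the condition is sharp for nonnegative row-normalized weights $W$: the oracle property holds if and only if $\operatorname{tr}\{W(I_n-\rho_0W)^{-1}\}=o(\sqrt n)$.

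*Keywords:* Spatial autoregressive model; Exponential squared loss; Oracle property; Endogeneity; Variable selection

## 1. Introduction

Responses recorded at neighbouring locations often influence one another. The spatial autoregressive (SAR) model

$$Y=\rho WY+X\beta+\varepsilon$$

describes this influence through a weight matrix $W$ (Cliff and Ord, 1973). To select covariates in the presence of outliers, Song et al. (2021) combined a sparsity penalty with the loss $\phi_\gamma(t)=1-\exp(-t^2/\gamma)$, which Wang et al. (2013) had studied in linear regression. Their main result, Theorem 2, is the oracle property of the resulting estimator.

We know three types of proof for such results. The first, due to Fan and Li (2001) and followed by Song et al., uses three Taylor expansions: one for the rate, one for sparsity and one for normality. The second constructs the estimator on the true support, bounds its error, verifies optimality conditions in the full space, and then treats normality separately (Fan and Lv, 2011; Loh, 2017). The third uses convexity to pass to the minimizer of a limiting criterion, and needs a further argument for exact zeros (Knight and Fu, 2000; Zou, 2006).

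The SAR model has the added difficulty that $WY$ is correlated with $\varepsilon$. Least squares is therefore inconsistent in general, although it can be consistent when neighbourhoods are large (Lee, 2002; Bao et al., 2020). The corresponding bias of robust scores is also known; see Mutis et al. (2026) and the references there. Song et al. announce that they ignore this correlation, but none of their assumptions controls it. Consequently their theorem is false as printed, and some further hypothesis is unavoidable.

The contributions of this note, all within the setting of Section 2 and the assumptions of Section 3, are as follows.

1. We prove consistency and the oracle property together, under a trace condition on $W$. We minimize over a disc of radius $n^{-1/2}$ centred at the predicted value of the estimator. The argument has one expansion and needs no preliminary rate theorem, argmin theorem or subdifferential calculus.
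2. We prove directly the two limit laws that this argument uses. Song et al. invoke the Lindeberg–Feller theorem for summands that are dependent, and use $\gamma_n-\gamma_0=o_p(n^{-1/2})$. We handle the dependence and use only their stated hypothesis $\gamma_n-\gamma_0=o_p(1)$.
3. For nonnegative row-normalized weights we show that the trace condition is necessary. Within this class and this setting, our proof covers every case in which the conclusion is true.

The ingredients have precedents. Centring at the minimizer of an approximating quadratic is the device of Hjort and Pollard (1993) for convex criteria. Restriction to the true support is as in Fan and Lv (2011), and first-order inequalities under local curvature are used by Loh (2017). Our central limit argument follows Stein (1972), Tikhomirov (1980) and Bolthausen (1982), in place of the usual martingale route for linear-quadratic forms (Kelejian and Prucha, 2001). The simplification comes from combining them.

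Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $C$ is a constant independent of $n$, and "w.h.p." means "with probability tending to one".

## 2. Estimation and variable selection

### 2.1. Spatial autoregression model

Let

$$Y=\rho_0WY+X\beta_0+\varepsilon, \tag{1}$$

where $W=W_n$ is nonrandom and $X$ has rows $X_1,\dots,X_n\in\mathbb R^p$. The parameter $\theta_0=(\rho_0,\beta_0^\top)^\top$ is fixed, and $\beta_{0j}\ne0$ exactly when $j\le s$. We take $0<\rho_0<1$, because the constraint $\rho\in[0,1]$ below excludes a nondegenerate normal limit at an endpoint.

The errors are independent of $X$ and are i.i.d. with a fixed symmetric law of variance $\sigma^2\in(0,\infty)$. This includes the Gaussian law specified by Song et al.

Put $G=W(I_n-\rho_0W)^{-1}$, $Z_i=((WY)_i,X_i)^\top$ and $e_\rho=(1,0,\dots,0)^\top$. Then

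$$Y_i=Z_i^\top\theta_0+\varepsilon_i,\qquad Z_i=\bar Z_i+(G\varepsilon)_i\,e_\rho, \tag{2}$$

where $(\bar Z_1,\dots,\bar Z_n)$ is independent of $\varepsilon$.

Song et al. write $Z=(I_n-\rho W)^{-1}X$ instead. That matrix has no column for $\rho$, so their limiting matrices have order $s$ but multiply a vector of length $s+1$. The regressors and residuals in (2) are those that their estimator actually uses.

### 2.2. Variable selection method for SAR model

For $\theta=(\rho,\beta^\top)^\top\in[0,1]\times\mathbb R^p$, the criterion is

$$L_n(\theta)=\frac1n\sum_{i=1}^n\phi_{\gamma_n}(Y_i-Z_i^\top\theta)+\sum_{j=1}^p p_j(|\beta_j|). \tag{3}$$

Each penalty $p_j=p_{\lambda_j}$ is continuous on $[0,\infty)$, differentiable on $(0,\infty)$ and zero at the origin. Both $\gamma_n$ and the $\lambda_j$ may depend on the data. The adaptive lasso is the case $p_j(t)=\lambda_jt$. We call an estimator a *local minimizer* if it locally minimizes (3) w.h.p.

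## 3. Large sample properties and oracle properties

Write $\psi_\gamma(t)=\phi_\gamma'(t)=(2t/\gamma)e^{-t^2/\gamma}$ and $\psi=\psi_{\gamma_0}$. Let

$$a_n=\max_{j\le s}\big|p_j'(|\beta_{0j}|)\big|,\qquad b_n=\max_{j\le s}\big|p_j''(|\beta_{0j}|)\big|.$$

The subscript $(1)$ selects the coordinates $\rho,\beta_1,\dots,\beta_s$ of a vector, and $(2)$ selects the others. The subscript $11$ selects the block of a matrix corresponding to $(1)$. Assumptions 1–8 are numbered as in Song et al.

**Assumption 1.** $n^{-1}\sum_iZ_iZ_i^\top\to_p\Sigma$, a nonrandom positive definite matrix, and $n^{-1}\sum_iE\|Z_i\|^3=O(1)$.

**Assumption 2.** $I_n-\rho_0W$ is invertible.

**Assumption 3.** $W$ and $I_n-\rho_0W$ have uniformly bounded absolute row and column sums.

**Assumption 4.** $\sup_n\|G\|<\infty$.

**Assumption 5.** $\sqrt n\min_{j>s}\lambda_j\to_p\infty$, and almost surely $\liminf_n\liminf_{t\downarrow0}\min_{j>s}p_j'(t)/\lambda_j>0$.

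**Assumption 6.** $\sqrt n\,a_n\to_p0$ and $b_n\to_p0$.

**Assumption 7.** $\gamma_n\to_p\gamma_0$ for a constant $\gamma_0>0$.

**Assumption 8.** For $j\le s$, w.h.p. $p_j''$ is Lipschitz, with a fixed constant, on a fixed neighbourhood of $|\beta_{0j}|$.

**Assumption 9** (negligible endogeneity). (a) $\operatorname{tr}G=o(\sqrt n)$. (b) $|\operatorname{tr}(G^2)|+\sum_iG_{ii}^2=o(n)$.

Assumption 1 gives a meaning to $\Sigma=E(ZZ^\top)$ when the $Z_i$ are not i.i.d. Assumption 3 is never used. Assumption 5 is weaker than the printed version, which omits the factor $\sqrt n$. The printed Assumption 8 imposes the Lipschitz bound on $(C_1\lambda_j,\infty)$. This implies ours when $\lambda_j\to_p0$ for $j\le s$, as Section 4.4 of Song et al. prescribes.

Assumption 9 makes their convention of ignoring endogeneity precise, since $\sum_iE\{\varepsilon_i(WY)_i\}=\sigma^2\operatorname{tr}G$. It holds for acyclic networks, where $W$ is strictly triangular. For nonnegative weights with row sums at most one, the Appendix shows that (b) follows from (a). In that class (a) holds if $\max_{i,k}W_{ik}=o(n^{-1/2})$, because $G_{ii}\le\max_kW_{ki}/(1-\rho_0)$.

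Define

$$\mathcal I=\frac2{\gamma_0}E\Big[e^{-\varepsilon_1^2/\gamma_0}\Big(\frac{2\varepsilon_1^2}{\gamma_0}-1\Big)\Big]\Sigma=-E\psi'(\varepsilon_1)\,\Sigma .$$

For Gaussian errors $\mathcal I$ is automatically negative definite, because $E\psi'(\varepsilon_1)=E\{\varepsilon_1\psi(\varepsilon_1)\}/\sigma^2>0$.

**Theorem 1.** *In the setting of Section 2, let Assumptions 1–9 hold and let $\mathcal I$ be negative definite. Then there is a local minimizer $\hat\theta$ with $\|\hat\theta-\theta_0\|=O_p(n^{-1/2})$, and in particular $\|\hat\theta-\theta_0\|=O_p(n^{-1/2}+a_n)$.*

**Theorem 2** (Oracle property). *Under the same hypotheses, $\hat\theta$ can be chosen to satisfy:*

(i) *sparsity: $\hat\theta_{(2)}=0$ with probability one;*

(ii) *asymptotic normality:*

$$\sqrt n\,(\mathcal I_{11}+\Sigma_1)\big\{(\hat\theta-\theta_0)_{(1)}+(\mathcal I_{11}+\Sigma_1)^{-1}\Delta\big\}\to_dN(0,\Sigma_2),$$

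*where*

$$\Sigma_1=\operatorname{diag}\{0,p_1''(|\beta_{01}|),\dots,p_s''(|\beta_{0s}|)\},\qquad \Sigma_2=E\psi^2(\varepsilon_1)\,\Sigma_{11},$$

$$\Delta=\big(0,\ p_1'(|\beta_{01}|)\operatorname{sign}\beta_{01},\ \dots,\ p_s'(|\beta_{0s}|)\operatorname{sign}\beta_{0s}\big)^\top .$$

*If in addition*

$$\sqrt n\,\min_{j>s}\ \inf_{0<t\le K/\sqrt n}p_j'(t)\to_p\infty\quad\text{for every }K>0, \tag{4}$$

*then every $\sqrt n$-consistent local minimizer equals $\hat\theta$ w.h.p.*

Condition (4) is the form in which the sparsity proof of Song et al. uses Assumption 5. For the adaptive lasso and SCAD it follows from Assumption 5.

The proofs of Theorems 1 and 2 use the model only through (2). Setting $G=0$ there gives regression with an exogenous design, which is how the appendix of Song et al. treats the problem. That reading is therefore covered too, and Assumption 9 is then empty.

**Theorem 3** (Sharpness). *In the setting of Section 2, let Assumptions 1–8 hold, let $\mathcal I$ be negative definite, and let $W$ have nonnegative entries and row sums at most one.*

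(a) *A local minimizer satisfying Theorem 2(i) w.h.p. and Theorem 2(ii) exists if and only if $\operatorname{tr}G=o(\sqrt n)$.*

(b) *A consistent local minimizer can exist only if $\operatorname{tr}G=o(n)$.*

For example, Song et al. simulate with $W=I_{n/3}\otimes\frac12(\mathbf 1\mathbf 1^\top-I_3)$. Each block has eigenvalues $1,-\frac12,-\frac12$, so

$$\frac{\operatorname{tr}G}{n}=\frac{\rho_0}{(1-\rho_0)(2+\rho_0)}>0 .$$

Take Gaussian errors, i.i.d. nondegenerate Gaussian covariates and $\gamma_n=\gamma_0$. Take $p_j(t)=\lambda_jt$, with $\lambda_j=1/n$ for $j\le s$ and $\lambda_j=n$ for $j>s$. The blocks are i.i.d., and Assumptions 1–8 hold both as printed and as stated above. Yet by Theorem 3(b) no local minimizer is consistent.

## 4. Conclusions and discussions

Within the setting of Section 2 and Assumptions 1–8, with $\mathcal I$ negative definite, we have shown the following.

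- Under Assumption 9, consistency, sparsity and normality follow from one expansion of the gradient. No convergence rate is required of $\gamma_n$.
- For nonnegative row-normalized weights, the oracle property is equivalent to $\operatorname{tr}G=o(\sqrt n)$. The printed theorem, which has no such condition, is false.

For signed weights we have proved only that Assumption 9 is sufficient. We have not treated asymmetric errors or global minimizers. When $\operatorname{tr}G$ is of order $n$ the estimator itself must be changed, for instance by a score correction of the kind used by Mutis et al. (2026).

## Appendix. Proof of theorems

Put $H=-\mathcal I$, $S=n^{-1/2}\sum_i\psi_{\gamma_n}(\varepsilon_i)Z_i$ and $c(\gamma)=E\{\varepsilon_1\psi_\gamma(\varepsilon_1)\}>0$. W.h.p. $\gamma_n$ lies in $\Gamma=[\gamma_0/2,2\gamma_0]$. On $\mathbb R\times\Gamma$, the function $\psi_\gamma(t)$ and its partial derivatives are bounded, even after multiplication by a power of $t$.

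The probabilistic input is the following lemma, proved after the main argument.

**Lemma 1.** *Under Assumptions 1, 2, 4, 7 and 9(b),*

$$\frac1n\sum_i\psi'(\varepsilon_i)Z_iZ_i^\top\to_pH,\qquad S-\frac{c(\gamma_n)\operatorname{tr}G}{\sqrt n}\,e_\rho\to_dN\big(0,E\psi^2(\varepsilon_1)\,\Sigma\big).$$

**Proof of Theorems 1 and 2.** By Lemma 1 and Assumption 9(a), $S=O_p(1)$ and $S_{(1)}\to_dN(0,\Sigma_2)$. In the variable $u=\sqrt n(\theta-\theta_0)$, with $u_j$ corresponding to $\beta_j$, write

$$nL_n=f(u)+n\sum_{j>s}p_j(|u_j|/\sqrt n).$$

Assumption 6 gives $\nabla f(0)=-S+o_p(1)$. For $\|u\|\le K$, w.h.p. $\nabla^2f(u)$ differs from $n^{-1}\sum_i\psi'(\varepsilon_i)Z_iZ_i^\top$ by at most

$$\frac Cn\sum_i\|Z_i\|^2\Big(|\gamma_n-\gamma_0|+\frac{K\|Z_i\|}{\sqrt n}\Big)+b_n+\frac{CK}{\sqrt n}=o_p(1).$$

Hence

$$\nabla^2f(u)=H+o_p(1),\qquad\nabla f(u)=Hu-S+o_p(1), \tag{A.1}$$

uniformly on each fixed ball about $0$, and so on any such ball of radius $O_p(1)$. W.h.p. such a ball satisfies the constraint on $\rho$, and $f$ is strictly convex on it.

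Define $u^*$ by $u^*_{(1)}=H_{11}^{-1}S_{(1)}$ and $u^*_{(2)}=0$. Let $\hat u$ minimize $f$ on the disc

$$D=\{u:\ u_{(2)}=0,\ \|u-u^*\|\le1\}.$$

W.h.p. it is well defined and unique; otherwise set $\hat u=0$. Put $\hat\theta=\theta_0+\hat u/\sqrt n$, so that (i) holds.

Moving from $\hat u$ towards the centre cannot decrease $f$. Since $(Hu^*-S)_{(1)}=0$, (A.1) gives

$$0\ \ge\ (\hat u-u^*)^\top\nabla f(\hat u)=(\hat u-u^*)^\top H(\hat u-u^*)+o_p(1). \tag{A.2}$$

Thus $\hat u=u^*+o_p(1)$. This gives the rate, and places $\hat u$ in the relative interior of $D$ w.h.p. It also gives (ii): since $\Sigma_1$ and $\sqrt n\Delta$ are $o_p(1)$, the left side of (ii) is $-S_{(1)}+o_p(1)$.

It remains to check local minimality in the full space. By (A.1), $M=1+\|\nabla f(\hat u)\|$ is $O_p(1)$. By Assumption 5, w.h.p. $\sqrt n\liminf_{t\downarrow0}p_j'(t)>M$ for all $j>s$. Fix a sample in these events. For $u$ close enough to $\hat u$, the mean value theorem, applied to $f$ and to each $p_j$, gives

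$$f(u)+n\sum_{j>s}p_j(|u_j|/\sqrt n)\ \ge\ f(u_{(1)},0)-M\sum_{j>s}|u_j|+M\sum_{j>s}|u_j|\ \ge\ f(\hat u).$$

So $\hat\theta$ is a local minimizer.

Finally assume (4), and let $\tilde u=O_p(1)$ correspond to any local minimizer. If $\tilde u_j\neq0$ for some $j>s$, stationarity gives $\sqrt n\,p_j'(|\tilde u_j|/\sqrt n)\le\|\nabla f(\tilde u)\|=O_p(1)$, which (4) excludes w.h.p. Thus $\tilde u$ and $\hat u$ are both stationary for $f$ on $\{u_{(2)}=0\}$, and strict convexity makes them equal w.h.p. ∎

**Proof of Lemma 1.** Fix $\alpha\in\mathbb R^{p+1}$ and put $z_i=\alpha^\top Z_i$. By (2), $z=\mu+g\varepsilon$, where $g=(\alpha^\top e_\rho)G$, the vector $\mu$ is independent of $\varepsilon$, and $E\|\mu\|^2\le E\|z\|^2=O(n)$. Functions act on $\varepsilon$ coordinatewise. Set

$$U(\gamma)=n^{-1/2}\{\psi_\gamma(\varepsilon)^\top z-c(\gamma)\operatorname{tr}g\},\qquad v=E\psi^2(\varepsilon_1)\,\alpha^\top\Sigma\alpha .$$

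By polarization and the Cramér–Wold device, it suffices to prove that $n^{-1}\sum_i\psi'(\varepsilon_i)z_i^2\to_p\alpha^\top H\alpha$ and $U(\gamma_n)\to_dN(0,v)$.

We use one moment bound. If $h$ is odd and bounded, $\nu$ is independent of $\varepsilon$, and $B$ is nonrandom, then

$$E\big[h(\varepsilon)^\top(\nu+B\varepsilon)-E\{\varepsilon_1h(\varepsilon_1)\}\operatorname{tr}B\big]^2\le\|h\|_\infty^2\Big(E\|\nu\|^2+2\sigma^2\sum_{i,k}B_{ik}^2\Big). \tag{A.3}$$

Indeed, write $h_i=h(\varepsilon_i)$. The terms $h_i\nu_i$, $B_{ii}(h_i\varepsilon_i-Eh_i\varepsilon_i)$ and $B_{ik}h_i\varepsilon_k+B_{ki}h_k\varepsilon_i$ for $i<k$ are orthogonal, by independence and symmetry. Note also that $\sum_{i,k}B_{ik}^2\le n\|B\|^2$.

*Step 1: fixing $\gamma$ and removing the diagonal.* Apply (A.3) with $h=\psi$ and with $h=\partial_\gamma\psi_\gamma$. This shows that $EU(\gamma_0)^2$ and $E\int_\Gamma U'(\gamma)^2d\gamma$ are bounded. Therefore, without using Assumption 9,

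$$U(\gamma_0)=O_p(1),\qquad|U(\gamma_n)-U(\gamma_0)|^2\le|\gamma_n-\gamma_0|\int_\Gamma U'(\gamma)^2d\gamma=o_p(1), \tag{A.4}$$

where the inequality holds when $\gamma_n\in\Gamma$. So we need only study $U=U(\gamma_0)$.

Now delete the diagonal of $g$. Since $\sum_ig_{ii}^2=o(n)$, this changes $U$ by $o_p(1)$, by (A.3). It changes $z$ by $o_p(\sqrt n)$ in norm, and hence any boundedly weighted average of the $z_i^2$ by $o_p(1)$. It preserves $\|g\|=O(1)$ and $\operatorname{tr}(g^2)=o(n)$, and by Jensen's inequality it does not increase $E|z_i|^3$. We may thus assume $g_{ii}=0$.

*Step 2: a law of large numbers.* Let $w=g^\top\psi(\varepsilon)$ and $y_i=(z_i,w_i)$. Then $y_i$ does not involve $\varepsilon_i$. Also $Ew_i^4\le C(\sum_kg_{ki}^2)^2\le C$, so $\sum_iE\|y_i\|^3=O(n)$. We claim that, for bounded $h$ and for $q(y_i)=z_i^2$ or $q(y_i)=z_iw_i$,

$$\frac1n\sum_i\{h(\varepsilon_i)-Eh(\varepsilon_1)\}\,q(y_i)\to0\quad\text{in }L^1. \tag{A.5}$$

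Projecting each $y_i$ onto the disc of radius $K$ costs at most $C/K$ in $L^1$, by the third-moment bound. It replaces $q$ by a bounded Lipschitz function. Call the resulting summands $\eta_i$.

For $k\ne i$, replacing $\varepsilon_i$ by $0$ inside $y_k$ makes $E\eta_i\eta_k$ vanish, and moves $y_k$ by at most $C(|g_{ki}|+|g_{ik}|)|\varepsilon_i|$. Hence, by the Cauchy–Schwarz inequality,

$$E\Big(\frac1n\sum_i\eta_i\Big)^2\le\frac{C_K}{n^2}\Big(n+\sum_{i,k}|g_{ik}|\Big)=O(n^{-1/2}).$$

Letting $n\to\infty$ and then $K\to\infty$ proves (A.5). With $h=\psi'$ and Assumption 1, this gives the first assertion of the lemma.

*Step 3: the normal limit.* Put $\xi_i=n^{-1/2}\psi(\varepsilon_i)z_i$ and $d_i=\xi_i+n^{-1/2}\varepsilon_iw_i$. Then $U=\sum_i\xi_i$, and $U-d_i$ does not involve $\varepsilon_i$. By (A.5), up to terms tending to zero in $L^1$,

$$V:=\sum_i\xi_id_i\quad\text{equals}\quad E\psi^2(\varepsilon_1)\frac{\|z\|^2}n+c(\gamma_0)\frac{w^\top z}n .$$

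The first term tends to $v$ in probability and is bounded in $L^{3/2}$. The second tends to zero in $L^2$, by (A.3) applied to $w^\top z=\psi(\varepsilon)^\top(g\mu+g^2\varepsilon)$ and by $\operatorname{tr}(g^2)=o(n)$. Thus $E|V-v|\to0$. Moreover $|\xi_i|d_i^2\le Cn^{-3/2}\|y_i\|^3$, because $\psi(t)$ and $t^2\psi(t)$ are bounded.

Let $\chi_n(t)=Ee^{\mathrm itU}$. Since $E\{\xi_ie^{\mathrm it(U-d_i)}\}=0$,

$$\chi_n'(t)=\mathrm i\sum_iE\{\xi_ie^{\mathrm itU}(1-e^{-\mathrm itd_i})\}=-tE(Ve^{\mathrm itU})+O(t^2n^{-1/2})=-vt\chi_n(t)+o(1),$$

uniformly for bounded $t$. Integrating the derivative of $e^{vt^2/2}\chi_n(t)$ from $0$ gives $\chi_n(t)\to e^{-vt^2/2}$. Hence $U\to_dN(0,v)$. ∎

**Proof of Theorem 3.** Here $G=\sum_{k\ge1}\rho_0^{k-1}W^k$ has nonnegative entries. Therefore $0\le\operatorname{tr}(W^k)\le\min\{n,\rho_0^{1-k}\operatorname{tr}G\}$ and

$$\sum_iG_{ii}^2\le\operatorname{tr}(G^2)=\sum_{k\ge2}(k-1)\rho_0^{k-2}\operatorname{tr}(W^k).$$

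By dominated convergence, $\operatorname{tr}G=o(n)$ implies Assumption 9(b). Sufficiency in (a) now follows from Theorem 2.

Next let $\tilde\theta$ be a consistent local minimizer. W.h.p. $\partial_\rho L_n(\tilde\theta)=0$, while $\partial_\rho L_n(\theta_0)=-e_\rho^\top S/\sqrt n$. The function $\partial_\rho L_n$ has Lipschitz constant at most $Cn^{-1}\sum_i\|Z_i\|^2=O_p(1)$. By (A.4) with $\alpha=e_\rho$, we have $e_\rho^\top S=c(\gamma_n)\operatorname{tr}G/\sqrt n+O_p(1)$. Since $c(\gamma_n)\to_pc(\gamma_0)>0$,

$$n^{-1}\operatorname{tr}G=O_p\big(n^{-1/2}+\|\tilde\theta-\theta_0\|\big). \tag{A.6}$$

This proves (b).

Finally, suppose that a local minimizer $\tilde\theta$ satisfies (i) w.h.p. and (ii). Then it is $\sqrt n$-consistent, so $\operatorname{tr}G=O(\sqrt n)$ by (A.6), and Lemma 1 applies. Stationarity and (A.1), whose derivation did not use Assumption 9(a), give

$$S_{(1)}=H_{11}\sqrt n(\tilde\theta-\theta_0)_{(1)}+o_p(1).$$

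By (ii), $e_\rho^\top S$ has a centred normal limit. By Lemma 1, so does $e_\rho^\top S-c(\gamma_0)\operatorname{tr}G/\sqrt n$. The only possible limit point of the bounded sequence $\operatorname{tr}G/\sqrt n$ is therefore $0$. ∎
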